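\documentclass[10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\rv}[1]{\mathbf{#1}}

\begin{document}

\title{A Short Proof of the Optimal Rate for Hypothesis Verification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In hypothesis verification, an agent chooses experiments so as to raise the posterior log-odds of the true hypothesis as fast as it can. Kartik, Nayyar and Mitra proved that the best expected rate of increase is a max-min Kullback-Leibler divergence. In this paper, both directions of their theorem are obtained from a single variance computation. It shows that under every strategy, the rate is close to a fixed function of the frequencies with which the experiments were performed. The theorem follows by maximizing that function. The proof uses no dynamic programming, minimax duality, limit theorem or exponential tail bound. The same estimate identifies all optimal strategies, and it shows that an adaptive strategy which was conjectured to be optimal can fail to be so.
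\end{abstract}

\section{Introduction}
An agent that wants to confirm a hypothesis has to rule out each of its rivals. An experiment that tells against one rival may say nothing about another, so the agent must divide its effort. It may also revise this division as observations arrive.

Kartik, Nayyar and Mitra \cite{knm18} measure the agent's progress by the posterior log-odds of the true hypothesis, which they call the \emph{confidence level}. Their main result \cite[Theorem IV.2]{knm18} is that the best long-run expected rate of increase $J^*$ equals a max-min divergence $R^*$. They prove it by solving a Markov Decision Process (MDP) whose state is the posterior belief.

We keep track only of how often each experiment has been performed. This has three consequences.
\begin{enumerate}
\item One elementary estimate, valid for all strategies, gives both $J^*\le R^*$ and $J^*\ge R^*$.
\item The optimal strategies can be described by their frequencies alone. The sufficient conditions of \cite{knm18} are also recovered.
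\item The optimality conjecture made in \cite{knm18} has a short counterexample.
\end{enumerate}

Section \ref{sec:problem} recalls the model, and Section \ref{sec:freq} introduces the frequencies. The complete proof consists of Lemma \ref{lem:main} and Theorem \ref{thm:main} in Section \ref{sec:solution}; nothing that comes after them is needed for it. Section \ref{sec:examples} gives two examples, and Section \ref{sec:conclusion} closes the paper.

\subsection{Prior Work}
The max-min divergence, and the idea of performing experiments in the maximizing proportions, are due to Chernoff \cite{chernoff}; see \cite{nav,nj} for extensions. The proof in \cite{knm18} builds a solution of the average-reward fixed point equation from the dual optimizer of a zero-sum game. It then checks a stability criterion for a randomized strategy, using the strong law of large numbers and bounded convergence.

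The closest later work is by the same authors \cite{knm19,knmfixed,knm20}, and it gives the shortest earlier route that we know. In \cite[Lemmas 1--3]{knm19}, the upper bound is proved without the MDP, by averaging log-likelihood ratios against the dual optimizer and invoking the minimax theorem. The lower bound takes a second argument, either that of \cite{knm18} or the Hoeffding and union bound argument of \cite[Lemma 7]{knm19}. We replace the two arguments by one and dispense with the dual optimizer.

The individual ingredients are known. The comparison of the confidence level with the smallest log-likelihood ratio appears in \cite{knm18,knm19,knmfixed}. Splitting a log-likelihood ratio into drift and noise is standard, and is done for a particular strategy in \cite{knm19}. Following target frequencies deterministically is the tracking idea used in \cite{gk}. Our contribution is to center the log-likelihood ratios at the \emph{realized} frequencies of an \emph{arbitrary} strategy, after which a second moment settles the whole problem. We do not pursue sharp square-root corrections, which are studied for related criteria in \cite{ft,beyond}.

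\subsection{Notation}
Boldface capitals are random variables, and $\Delta\mathcal{U}$ is the set of distributions on a finite set $\mathcal{U}$. Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, and $D(p\|q)=\sum_y p(y)\log(p(y)/q(y))$. The hypothesis to be verified is labeled $1$, and the index $j$ always ranges over the other hypotheses. We write $\E^g$ for expectation under a strategy $g$ \emph{given that hypothesis $1$ is true}.

\section{Problem Formulation}\label{sec:problem}
The model is that of \cite{knm18}. The sets $\mathcal{H}$ of hypotheses, $\mathcal{U}$ of experiments and $\mathcal{Y}$ of observations are finite. There are $m=|\mathcal{H}|-1\ge1$ alternate hypotheses.

At time $n$, the agent knows $\rv{I}_n=(\rv{U}_k,\rv{Y}_k)_{k<n}$ and selects an experiment $\rv{U}_n$. A \emph{strategy} $g$ is a sequence of rules for making these selections. Given $\rv{I}_n$ and $\rv{U}_n=u$, the observation $\rv{Y}_n$ has distribution $p_h^u$ under hypothesis $h$. We allow the rules to be randomized. Our optimal strategy is deterministic, so the theorem also holds if randomization is forbidden.

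Let $\rho_h(n)$ be the posterior probability of $h$ given $\rv{I}_n$. As is implicit in \cite{knm18}, the prior $\bm{\rho}(1)$ has full support. The belief restricted to the alternate hypotheses is $\tilde\rho_j(n)=\rho_j(n)/(1-\rho_1(n))$.

\begin{definition}[Confidence Rate]
The confidence gained in $N$ steps is
\begin{equation*}
\rv{L}_N:=\log\frac{\rho_1(N+1)}{1-\rho_1(N+1)}-\log\frac{\rho_1(1)}{1-\rho_1(1)}.
\end{equation*}
With $J_N(g):=\E^g[\rv{L}_N]/N$, the rate of $g$ and the optimal rate are
\begin{equation*}
J(g):=\liminf_{N\to\infty}J_N(g),\qquad J^*:=\sup_g J(g).
\end{equation*}
A strategy is \emph{optimal} if $J(g)=J^*$.
\end{definition}

We need the following part of \cite[Assumption 1]{knm18}.

\begin{assumption}\label{as:bounded}
The log-likelihood ratios $\lambda_j(u,y):=\log(p_1^u(y)/p_j^u(y))$ are bounded in absolute value by a constant $B$.
\end{assumption}

\section{Empirical Frequency Formulation}\label{sec:freq}
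Write $D_j(u):=D(p_1^u\|p_j^u)$. This is the mean of $\lambda_j(u,\cdot)$ under $p_1^u$. For $\bm{\alpha}\in\Delta\mathcal{U}$, let
\begin{equation}
R(\bm{\alpha}):=\min_j\sum_u\alpha_uD_j(u),\qquad
R^*:=\max_{\bm{\alpha}\in\Delta\mathcal{U}}R(\bm{\alpha}).
\end{equation}
The function $R$ is continuous, so the maximum is attained. Fix a maximizer $\bm{\alpha}^*$. In the terminology of \cite{knm18}, the experiments in its support are \emph{critical}.

\begin{definition}[Empirical Frequency]
The random vector $\rv{A}_N\in\Delta\mathcal{U}$ has entries
\begin{equation*}
\rv{A}_N(u):=\frac1N\,\bigl|\{n\le N:\rv{U}_n=u\}\bigr|.
\end{equation*}
\end{definition}

With this notation,
\begin{equation}\label{eq:drift}
N R(\rv{A}_N)=\min_j\sum_{n=1}^N D_j(\rv{U}_n).
\end{equation}

\section{Second Moment Solution}\label{sec:solution}
Lemma \ref{lem:main} says that the confidence rate is close to $R(\rv{A}_N)$, however the experiments are chosen. Theorem \ref{thm:main} then maximizes $R$. Let $c:=-\log\min_j\tilde\rho_j(1)$.

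\begin{lemma}\label{lem:main}
For every strategy $g$ and every $N\ge1$,
\begin{equation}\label{eq:main}
\E^g\left|\frac{\rv{L}_N}{N}-R(\rv{A}_N)\right|\le\frac cN+B\sqrt{\frac mN}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\rv{Z}_j:=\sum_{n=1}^N\lambda_j(\rv{U}_n,\rv{Y}_n)$. The selection rules are the same under all hypotheses, so Bayes' rule gives
\begin{equation}\label{eq:bayes}
\frac{\rho_j(N+1)}{\rho_1(N+1)}=\frac{\rho_j(1)}{\rho_1(1)}\,e^{-\rv{Z}_j}.
\end{equation}
Summing over $j$ yields $e^{-\rv{L}_N}=\sum_j\tilde\rho_j(1)e^{-\rv{Z}_j}$. This weighted average lies between $e^{-c}\max_je^{-\rv{Z}_j}$ and $\max_je^{-\rv{Z}_j}$. Hence
\begin{equation}\label{eq:min}
0\le\rv{L}_N-\min_j\rv{Z}_j\le c.
\end{equation}
Let $\rv{M}$ be the vector with the $m$ entries
\begin{equation*}
\rv{M}_j:=\sum_{n=1}^N\bigl[\lambda_j(\rv{U}_n,\rv{Y}_n)-D_j(\rv{U}_n)\bigr].
\end{equation*}
Given $(\rv{I}_n,\rv{U}_n)$, the $n$th summand has mean zero and variance at most $B^2$, and the earlier summands are fixed. The summands are therefore uncorrelated, and
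\begin{equation}\label{eq:var}
\bigl(\E^g\|\rv{M}\|\bigr)^2\le\sum_j\E^g[\rv{M}_j^2]\le mNB^2.
\end{equation}
Each $\rv{Z}_j$ differs from the $j$th sum in \eqref{eq:drift} by at most $\|\rv{M}\|$, so the two minima over $j$ differ by at most $\|\rv{M}\|$. With \eqref{eq:min}, this gives
\begin{equation*}
|\rv{L}_N-NR(\rv{A}_N)|\le c+\|\rv{M}\|.
\end{equation*}
Take expectations, apply \eqref{eq:var} and divide by $N$.
\end{proof}

\begin{theorem}[{\cite[Theorem IV.2]{knm18}}]\label{thm:main}
Under Assumption \ref{as:bounded}, $J^*=R^*$. This rate is attained by a fixed sequence of critical experiments.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:main}, every strategy satisfies
\begin{equation}\label{eq:rate}
J(g)=\liminf_{N\to\infty}\E^g[R(\rv{A}_N)]\le R^*.
\end{equation}
Since $R$ is continuous, equality holds for any fixed sequence of experiments with $\rv{A}_N\to\bm{\alpha}^*$.

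To obtain such a sequence, select at time $n$ the first experiment $u$, in some fixed order, that has so far been used fewer than $n\alpha_u^*$ times. One exists because the counts add up to $n-1<n$, and it necessarily has $\alpha_u^*>0$. The rule keeps $\rv{A}_N(u)-\alpha_u^*<1/N$ for all $u$ and $N$. These differences add up to zero over $u$, so each of them tends to zero.
\end{proof}

This completes the proof of the main result. We note that the $O(1/N)$ error in the upper bound of \cite[Lemma 3]{knm19} is also available without duality. Since $\E^g[\rv{M}_j]=0$, inequality \eqref{eq:min} gives
\begin{equation*}
J_N(g)-\frac cN\le\min_j\frac{\E^g[\rv{Z}_j]}{N}=R(\E^g[\rv{A}_N])\le R^*.
\end{equation*}

\subsection{Conditions for Optimality}
Let $\delta(\bm{\alpha})$ be the distance from $\bm{\alpha}$ to the set of maximizers of $R$.

\begin{corollary}\label{cor:all}
A strategy $g$ is optimal if and only if $\E^g[\delta(\rv{A}_N)]\to0$. In particular, drawing the experiments independently from $\bm{\alpha}^*$ is optimal.
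\end{corollary}

\begin{proof}
Let $f:=R^*-R$. By \eqref{eq:rate}, $g$ is optimal exactly when $\E^g[f(\rv{A}_N)]\to0$. The functions $f$ and $\delta$ are continuous and non-negative on a compact set, and they have the same zeros. For $\epsilon>0$, each is thus bounded away from zero on the set where the other is at least $\epsilon$. Hence there is a $K$ such that $f\le\epsilon+K\delta$ and $\delta\le\epsilon+Kf$, which proves the equivalence. For independent draws, $\E^g\|\rv{A}_N-\bm{\alpha}^*\|^2=\sum_u\alpha_u^*(1-\alpha_u^*)/N\to0$.
\end{proof}

The sufficient conditions of \cite{knm18} are phrased in terms of the dual optimizer, so the minimax theorem is needed to state them. For the finite matrix $(D_j(u))$, that theorem \cite{or} provides a distribution $\bm{\beta}^*$ on the alternate hypotheses such that
\begin{equation}\label{eq:dual}
\sum_j\beta_j^*D_j(u)\le R^*\quad\text{for all }u\in\mathcal{U}.
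\end{equation}

\begin{corollary}\label{cor:stab}
If $g$ selects only critical experiments, then
\begin{equation*}
J(g)=R^*+\liminf_{N\to\infty}\frac1N\sum_j\beta_j^*\,\E^g[\log\tilde\rho_j(N+1)].
\end{equation*}
Such a strategy is therefore optimal if and only if the last term is zero, which is the stability criterion of \cite{knm18}.
\end{corollary}

\begin{proof}
The $\bm{\alpha}^*$-average of the left side of \eqref{eq:dual} is at least $R(\bm{\alpha}^*)=R^*$. So \eqref{eq:dual} is an equality for critical $u$, and $\sum_j\beta_j^*\E^g[\rv{Z}_j]=NR^*$. Dividing \eqref{eq:bayes} by its sum over $j$ and taking logarithms gives
\begin{equation*}
\rv{L}_N=\rv{Z}_j+\log\tilde\rho_j(N+1)-\log\tilde\rho_j(1).
\end{equation*}
Average this identity against $\bm{\beta}^*$, as in \cite[Lemma 5]{knm20}. Then take expectations, divide by $N$ and let $N\to\infty$.
\end{proof}

\section{Examples}\label{sec:examples}
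Both examples have $\mathcal{H}=\{1,2,3\}$ and $\mathcal{Y}=\{0,1\}$.

\subsection{A Single Experiment}
Suppose there is one experiment, and that the outcome $0$ has probability $0.5$, $0.8$ and $0.2$ under the three hypotheses. Then $R^*=\log(5/4)$. Let $\rv{S}_N$ be the number of zeros minus the number of ones in the first $N$ observations. We have $\rv{Z}_2=NR^*-\rv{S}_N\log2$ and $\rv{Z}_3=NR^*+\rv{S}_N\log2$. By \eqref{eq:min},
\begin{equation*}
J_N(g)=R^*-\frac{\E^g|\rv{S}_N|}{N}\log2+O(1/N).
\end{equation*}
Here Theorem \ref{thm:main} is equivalent to $\E^g|\rv{S}_N|/N\to0$, the weak law of large numbers for a fair coin. Any proof of the theorem must establish or invoke at least this much. The only probabilistic estimate in our proof, inequality \eqref{eq:var}, is the classical variance proof of that law.

\subsection{The Zero-sum Game Heuristic}
The strategy called KLZ in \cite{knm18} selects, at time $n$, an experiment that maximizes $\sum_j\tilde\rho_j(n)D_j(u)$. It is conjectured there to be optimal. Take the two experiments $u^1,u^2$ from the first simulation in \cite{knm18} and add a third experiment $v$. The probabilities of the outcome $0$ are given below.
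\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
 & $u^1$ & $u^2$ & $v$\\
\hline
$h=1$ & 0.8 & 0.8 & 0.75\\
$h=2$ & 0.2 & 0.8 & 0.25\\
$h=3$ & 0.8 & 0.2 & 0.25\\
\hline
\end{tabular}
\end{center}
The pairs $(D_2,D_3)$ for these experiments are $(d,0)$, $(0,d)$ and $(d',d')$, where $d=\frac65\log2$ and $d'=\frac12\log3$. Since $2^6<3^5<2^8$, we have
\begin{equation*}
d/2<d'<2d/3.
\end{equation*}

Let the prior be $(\frac14,\frac12,\frac14)$, so that $\rho_2/\rho_3$ starts at $2$. Whenever this ratio is an odd power of $2$, we have $\max(\tilde\rho_2,\tilde\rho_3)\ge2/3$, and KLZ strictly prefers one of $u^1,u^2$ to $v$. Either of these experiments multiplies the ratio by $4$ or $1/4$, so it remains an odd power of $2$. Hence KLZ never selects $v$, and $R(\rv{A}_N)\le d/2$ for all $N$. By \eqref{eq:rate},
\begin{equation*}
J(\mathrm{KLZ})\le d/2<d'\le R^*,
\end{equation*}
so the conjecture is false in general. Chernoff \cite[Section 7]{chernoff} gave a counterexample for a deterministic rule of his own. The example above does not affect the horizon-dependent adaptive strategies of \cite{knmfixed}, which use a small power of the posterior.

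\section{Conclusion}\label{sec:conclusion}
Under any strategy, the confidence rate equals $R(\rv{A}_N)$ up to a mean error of order $N^{-1/2}$. The optimal rate and the set of optimal strategies can both be read off from this fact. The estimate does not distinguish among optimal strategies, whose performance over short horizons can differ considerably \cite{knm18}. Comparing them requires a finer analysis of the noise term $\rv{M}$.

\end{document}
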